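# A SHORT PROOF OF THE BRIDGE GUARANTEE WITHOUT VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that infers its environment from context can outperform a conventional robust policy, even in the worst case. The main theorem of BRIDGE bounds this gain in terms of expert quality, context uncertainty, and the amount of pretraining. We give a shorter, self-contained proof with the same constants and no additional assumptions. All action errors are measured in one norm. One Cauchy–Schwarz inequality bounds that norm for both the context error and the pretraining error, and a reweighting of the learner's own trajectories replaces the value-function argument. A single change of measure then controls regret on every set of environments. The whole space gives the average guarantee, and a ball gives the worst-case guarantee. The same calculation improves the exponent of the learning error from $1/(d+1)$ to $2/(d+2)$, where $d$ is the disturbance dimension.

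## 1 INTRODUCTION

In-context reinforcement learning (ICRL) trains a model to predict expert actions from a query state and a record of earlier interactions (Lee et al., 2023; Lin et al., 2023). BRIDGE (Anonymous, 2026) applies it to robust control. Its main result, Theorem 5.1, stated in full as Theorem G.1, shows that the frozen model recovers the advantage of knowing the disturbance, up to an explicit error.

**The existing argument.** The only earlier proof we know is the original one. It passes through Lemma G.2, Proposition G.3, Lemma G.4, and the first part of Lemma G.6. It also imports the performance-difference identity, Pinsker's inequality, and the comparison between Hellinger distance and total variation. The context and pretraining errors are bounded in different divergences, and each is separately converted and transferred to deployment.

**One norm for both errors.** We instead add the two errors under the training law, in root-mean-square total variation. Both are distances from the posterior action predictor, and both are controlled by one inequality along a line segment starting at that predictor. Integrating over the segment handles the context error. Evaluating at its midpoint handles the pretraining error.

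**One transfer for both guarantees.** Only then do we pass to deployment, restricting to an arbitrary set of environments in the same step. This yields both conclusions of the theorem, with a sharper worst-case term (Section 3). The complete proof occupies Appendices A.1–A.3. It uses Taylor's formula and the Cauchy–Schwarz, triangle, Markov, and arithmetic–geometric mean inequalities. It assumes no result from BRIDGE, reinforcement learning, or information theory.

## 2 PRELIMINARIES

The setting is that of Appendices G.1, G.2, and G.4 of BRIDGE. Spaces are standard Borel and kernels are measurable. We write $\mathrm{TV}(u,v)=\frac12\int|u-v|$.

**Environments and experts.** An index $e\sim P$ specifies a horizon-$H$ Markov decision process with rewards in $[0,1]$. Let $J(\cdot,e)$ denote expected return and $J^*(e)$ its optimal value. Each environment has an expert $\pi_e(\cdot\mid s,h)$, which we abbreviate to $\pi$. The average expert error is $\epsilon_E=\mathbb E_P[J^*(e)-J(\pi_e,e)]$.

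**Supervised pretraining.** A query $X=(\xi,s,h)$ consists of a context of size $N$, a state, and a time. Under the training law $Q$ of $(e,X,A^\star)$, the index has law $P$, and the label has law $\pi_e(\cdot\mid s,h)$ given $(e,X)$. The posterior predictor and the residual uncertainty are

$$q(\cdot\mid X)=Q(A^\star\in\cdot\mid X),\qquad \mathcal I_N=I_Q(A^\star;e\mid X)=\mathbb E_Q\,\mathrm{KL}(\pi\,\|\,q).$$

The last equality is the definition of conditional mutual information.

The data are $M$ independent, identically distributed blocks $\{(X_{ij},A^\star_{ij})\}_{j=1}^{n_i}$, with $1\le n_i<\infty$. Block sizes may be random, and dependence inside a block is arbitrary. A uniformly chosen example from a random block has law $Q_{X,A^\star}$. Predictors $p(\cdot\mid X)$, including $q$, have densities with respect to a common dominating measure, which we omit from integrals over actions. The empirical loss is

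$$\widehat{\mathcal L}(p)=-\frac1M\sum_{i=1}^M\frac1{n_i}\sum_{j=1}^{n_i}\log p(A^\star_{ij}\mid X_{ij}).$$

**Deployment.** A collector produces a context $\xi$ in environment $e$. The predictor $p$ then acts for one episode with $\xi$ held fixed. Let $\bar J_p(e)$ be its return averaged over $\xi$, and let $f_p(e)=J^*(e)-\bar J_p(e)\in[0,H]$ be its regret. The deployment law $R_p$ of $(e,X)$ draws $e\sim P$, collects $\xi$, runs $p$, and records the state at an independent uniform time $h$.

**Robust comparator.** When $e=\psi$ ranges over a disturbance space $\Psi$, a class $\Pi_0$ of conventional policies determines

$$V^{\rm rob}=\sup_{b\in\Pi_0}\inf_\psi J(b,\psi),\qquad \Delta_{expert}=\inf_\psi J^*(\psi)-V^{\rm rob}.$$

Since $J(b,\psi)\le J^*(\psi)$, we have $\Delta_{expert}\ge0$.

## 3 PERFORMANCE GUARANTEES FROM A SINGLE ESTIMATE

We use the conditions of BRIDGE on the learned predictor $\hat p$.

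- **(C1) Prediction.** A data-independent class $\Pi$ of size $K$ contains $q$ and $\hat p$, and $\widehat{\mathcal L}(\hat p)\le\widehat{\mathcal L}(q)+\zeta_M$ with $\zeta_M\ge0$.
- **(C2) Coverage.** $R_{\hat p}\le C\,Q_{e,X}$ as measures.
- **(C3) Regularity.** The index $e=\psi$ lies in a metric space $\Psi$, every ball of radius $0<r\le r_0$ has $P$-mass at least $cr^d>0$, and $f_{\hat p}$ is $L$-Lipschitz.

For $\delta\in(0,1)$, define the learning error $\sigma$ and the total error $\varepsilon_{N,M}$ by

$$\sigma=H^2\Bigg[\underbrace{\sqrt{\frac{C\mathcal I_N}{2}}}_{\text{context}}+\underbrace{\sqrt{C\zeta_M+\frac{2C\log(K/\delta)}{M}}}_{\text{pretraining}}\Bigg],\qquad \varepsilon_{N,M}=\epsilon_E+\sigma.$$

As in BRIDGE, set $\mathcal B_d(u)=\min\{H,\inf_{0<r\le r_0}[u/(cr^d)+Lr]\}$.

**Theorem 3.1 (The BRIDGE guarantee, localized).** *Assume (C1) and (C2). With probability at least $1-\delta$, every measurable set $S$ of environments with $P(S)>0$ satisfies*

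$$\mathbb E_P[f_{\hat p}\mid S]\le\frac{\epsilon_E}{P(S)}+\frac{\sigma}{\sqrt{P(S)}}.\tag{1}$$

*In particular, $\mathbb E_Pf_{\hat p}\le\varepsilon_{N,M}$. If (C3) also holds, then on the same event*

$$\inf_\psi\bar J_{\hat p}(\psi)-V^{\rm rob}\ \ge\ \Delta_{expert}-\min\Big\{H,\ \inf_{0<r\le r_0}\Big[\frac{\epsilon_E}{cr^d}+\frac{\sigma}{\sqrt{cr^d}}+Lr\Big]\Big\},\tag{2}$$

*and consequently*

$$\inf_\psi\bar J_{\hat p}(\psi)-V^{\rm rob}\ \ge\ \Delta_{expert}-\mathcal B_d(\varepsilon_{N,M}).\tag{3}$$

The proof is in Appendix A. The average bound and equation 3 are exactly the conclusions of Theorems 5.1 and G.1 of BRIDGE. The compactness of $\Psi$ assumed there is not needed.

**A better exponent under the same assumptions.** Let $L>0$, and suppose that

$$r_*=\max\Big\{\Big(\frac{\epsilon_E}{cL}\Big)^{1/(d+1)},\ \Big(\frac{\sigma^2}{cL^2}\Big)^{1/(d+2)}\Big\}$$

lies in $(0,r_0]$. At $r=r_*$, each of the three terms in the bracket of equation 2 is at most $Lr_*$. For fixed $c,L,d$, the loss is therefore $O(\epsilon_E^{1/(d+1)}+\sigma^{2/(d+2)})$, whereas equation 3 gives $O((\epsilon_E+\sigma)^{1/(d+1)})$. This is consistent with the sharpness claim in Lemma G.6 of BRIDGE. That claim concerns a Lipschitz function of which only the mean is known, while the theorem's hypotheses also control a second moment of the learning error.

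**Unseen tasks.** BRIDGE's extension to fresh nominal tasks follows from the same ball average (Appendix A.4).

## 4 RELATED WORK

The closest work is BRIDGE itself. From it we retain the split at the posterior predictor, the use of convexity inside dependent blocks, and the averaging of a Lipschitz function over a ball. Posterior prediction underlies the ICRL analyses of Lee et al. (2023) and Lin et al. (2023). Applying Markov's inequality to a square-root likelihood ratio is classical (van de Geer, 2000; Zhang, 2006). That method also drives Lemma G.4 of BRIDGE and the likelihood guarantee used by Foster et al. (2024).

Imitation bounds quadratic in the horizon go back to Ross & Bagnell (2010). Our Lemma A.2 also follows from the trajectory bound of Ke et al. (2019), and Lobel & Parr (2024) use probability overlap in place of a value recursion for the simulation lemma. Writing relative entropy as an integral of $\chi^2$-type quantities along mixtures is a known route to Pinsker's inequality (Nishiyama & Sason, 2020). The exponent $2/(d+2)$ is the familiar one for interpolation between an $L^2$ bound and a Lipschitz bound. Our contribution is the shorter argument assembled from these ideas, together with equations 1 and 2.

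## 5 DISCUSSION AND LIMITATIONS

The proof keeps an information estimate and a likelihood estimate because the theorem contains one of each. To see this, take $H=C=1$, $\zeta_M=0$, one state, finitely many actions, and no context.

- With $\Pi=\{q\}$ and reward $\mathbf 1\{\pi_e(a)>q(a)\}$, letting $M\to\infty$ in the average bound gives $\mathbb E\,\mathrm{TV}(\pi,q)\le\sqrt{\mathcal I_N/2}$. This is Pinsker's inequality for mutual information.
- With one environment, $\Pi=\{q,p\}$, and reward $\mathbf 1\{q(a)>p(a)\}$, it says that maximum likelihood selects $p$ with probability at most $2e^{-M\,\mathrm{TV}(p,q)^2/2}$.

The scope of the result is that of BRIDGE. Coverage and Lipschitz regret are assumed, the environment is fixed during collection and evaluation, and the bound is vacuous when $\mathcal I_N=\infty$. We do not claim that the factor $H^2$ or the exponent $2/(d+2)$ is optimal.

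## A PROOF AND EXTENSION OF THE GUARANTEE

If $\mathcal I_N=\infty$, every claim follows from $f_{\hat p}\le H$. We therefore assume $\mathcal I_N<\infty$, so that $\pi\ll q$ holds $Q$-almost surely. For action distributions $u,v$ depending on $(e,X)$, put

$$\|u-v\|=\big(\mathbb E_Q\,\mathrm{TV}(u,v)^2\big)^{1/2}.$$

This is an $L^2$ norm of an $L^1$ norm, so it obeys the triangle inequality.

### A.1 Action Error under the Training Law

**Lemma A.1 (Distance to the expert).** *Under (C1), with probability at least $1-\delta$,*

$$\|\pi-\hat p\|\le\sqrt{\mathcal I_N/2}+\sqrt{\zeta_M+2\log(K/\delta)/M}.$$

*Proof.* For a conditional density $u$ and $0<t<1$, the mixture $(1-t)q+tu$ integrates to one. Cauchy–Schwarz therefore gives, with $0/0=0$,

$$D_t(u):=\mathbb E_Q\int\frac{(u-q)^2}{(1-t)q+tu}\ \ge\ \mathbb E_Q\Big(\int|u-q|\Big)^2=4\|u-q\|^2.\tag{4}$$

*Context.* For $x\ge0$ and $y>0$, Taylor's formula reads

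$$x\log\frac xy=x-y+\int_0^1\frac{(1-t)(x-y)^2}{(1-t)y+tx}\,dt.$$

Substitute $(x,y)=(\pi,q)$ and integrate over actions and $Q$. The linear term vanishes, leaving

$$\mathcal I_N=\int_0^1(1-t)D_t(\pi)\,dt\ \ge\ 2\|\pi-q\|^2.\tag{5}$$

*Pretraining.* For $p\in\Pi$, let $\ell_p(X,a)=\sqrt{p(a\mid X)/q(a\mid X)}$, which is defined $Q$-almost surely. Since $(\sqrt p+\sqrt q)^2\le2(p+q)$,

$$\mathbb E_Q\,\ell_p(X,A^\star)=1-\tfrac12\mathbb E_Q\int(\sqrt p-\sqrt q)^2\ \le\ 1-\tfrac18D_{1/2}(p)\ \le\ e^{-\|p-q\|^2/2}.$$

The blocks are independent, so

$$W_p=\prod_{i=1}^M\frac1{n_i}\sum_{j=1}^{n_i}\ell_p(X_{ij},A^\star_{ij})$$

has mean at most $e^{-M\|p-q\|^2/2}$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{p\in\Pi}e^{M\|p-q\|^2/2}\,W_p\le K/\delta.\tag{6}$$

The arithmetic–geometric mean inequality in each block, followed by (C1), gives

$$W_{\hat p}\ge e^{-M(\widehat{\mathcal L}(\hat p)-\widehat{\mathcal L}(q))/2}\ge e^{-M\zeta_M/2}.$$

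Keeping only the term $p=\hat p$ in equation 6 yields $\|\hat p-q\|^2\le\zeta_M+2\log(K/\delta)/M$. Combine this with equation 5 by the triangle inequality. □

### A.2 From Actions to Returns

**Lemma A.2 (Reweighting the learner).** *For every predictor $p$ and environment $e$,*

$$J(\pi_e,e)-\bar J_p(e)\le H^2\,\mathbb E_{R_p}[\mathrm{TV}(\pi,p)\mid e].$$

*Proof.* Fix $e$ and $\xi$. At each state and time, let $w\in[0,1]$ be the density of the measure $\min(\pi,p)$ with respect to $p$. For discrete actions, this is $w=\min(1,\pi/p)$. Then $wp\le\pi$ and $\mathbb E_{a\sim p}[1-w]=\mathrm{TV}(\pi,p)$.

Run $p$, and let $w_h$ be the value of $w$ at step $h$. Weighting trajectories by $\prod_hw_h$ replaces each action kernel $p$ by $wp\le\pi$, so the weighted law is at most the expert's trajectory law. Let $G\in[0,H]$ be $H$ minus the total reward. Since $\prod_hw_h\ge1-\sum_h(1-w_h)$,

$$\mathbb E_\pi G\ \ge\ \mathbb E_p\Big[G\prod_{h=1}^Hw_h\Big]\ \ge\ \mathbb E_pG-H\sum_{h=1}^H\mathbb E_p[1-w_h].$$

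Here $\mathbb E_pG-\mathbb E_\pi G$ is the expert's return minus the learner's, and $\mathbb E_p[1-w_h]$ is the mean of $\mathrm{TV}(\pi,p)$ at the learner's state at time $h$. Average over $\xi$, and write the sum over $h$ as $H$ times a uniform average. □

### A.3 From Sets of Environments to Worst-Case Gain

*Proof of Theorem 3.1.* Work on the event of Lemma A.1, and write $f=f_{\hat p}$ and $R=R_{\hat p}$. The regret $f$ is the sum of the nonnegative expert regret, whose mean is $\epsilon_E$, and the return difference in Lemma A.2. The $e$-marginal of $R$ is $P$. Hence, for every $S$, Cauchy–Schwarz and (C2) give

$$\begin{aligned}\mathbb E_P[\mathbf 1_Sf]&\le\epsilon_E+H^2\,\mathbb E_R[\mathbf 1_S\,\mathrm{TV}(\pi,\hat p)]\\&\le\epsilon_E+H^2\sqrt{C\,P(S)}\;\|\pi-\hat p\|\ \le\ \epsilon_E+\sigma\sqrt{P(S)}.\end{aligned}$$

This is equation 1. Taking $S$ to be the whole space gives the average bound.

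Under (C3), take $S$ to be the ball of radius $r\le r_0$ around any $\psi$. Then

$$f(\psi)\le\mathbb E_P[f\mid S]+Lr\le\frac{\epsilon_E}{cr^d}+\frac{\sigma}{\sqrt{cr^d}}+Lr.\tag{7}$$

We also have $f\le H$ and $\bar J_{\hat p}(\psi)-V^{\rm rob}\ge\Delta_{expert}-f(\psi)$. Optimizing over $r$ proves equation 2. Finally, $cr^d\le P(S)\le1$ implies $\sqrt{cr^d}\ge cr^d$, which gives equation 3. □

### A.4 Extension to Unseen Tasks

Let $e=(\tau,\psi)$ have law $\mu(d\tau)\nu_\tau(d\psi)$. Define $V^{\rm rob}(\tau)$ and $\Delta_{expert}(\tau)$ separately for each nominal task $\tau$.

**Corollary A.3 (Corollary G.10 of BRIDGE).** *Assume (C1) and (C2). Suppose (C3) holds for each $\nu_\tau$ and $f_{\hat p}(\tau,\cdot)$ with common constants, and $\mu_{\rm test}\le\kappa\mu$. On the event of Theorem 3.1,*

$$\mathbb E_{\mu_{\rm test}}\Big[\inf_\psi\bar J_{\hat p}(\tau,\psi)-V^{\rm rob}(\tau)\Big]\ge\mathbb E_{\mu_{\rm test}}\Delta_{expert}(\tau)-\mathcal B_d(\kappa\varepsilon_{N,M}).$$

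*Proof.* Fix $0<r\le r_0$. Since $f\ge0$, the first inequality of equation 7, applied within task $\tau$, gives

$$\sup_\psi f(\tau,\psi)\le\frac{\mathbb E[f\mid\tau]}{cr^d}+Lr.$$

The $\mu_{\rm test}$-mean of the right side is at most $\kappa\varepsilon_{N,M}/(cr^d)+Lr$. Optimize over $r$, use $f\le H$, and compare with $V^{\rm rob}(\tau)$ as before. □
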